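\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\pf{\noindent{\bf Proof.} }

\begin{document}
\title{Beyond Exceptional Regularity: Stable Solvability of Tensor Complementarity Problems and Its Undecidability in the Gradient Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An exceptionally regular tensor forces a complementarity problem to have a nonempty compact solution set, whatever continuous terms of lower growth are added. We ask which tensors have this effect. For arbitrary continuous terms, they are exactly the $R_0$-tensors of nonzero degree. Our main subject is the case of symmetric tensors and gradient terms, that is, of Karush--Kuhn--Tucker systems on the orthant. In dimension $n\ge 6$, we prove that a symmetric tensor has this effect if and only if it is an $R_0$-tensor and at least one of two explicit semialgebraic sets is not contractible. For symmetric matrices with $n\ge6$, only one set is needed: the part of the open simplex on which the quadratic form is negative. The criterion is sufficient in every dimension, but for tensors of dimension five it is not necessary. The same classes arise from polynomial lower-order terms if the leading term may be multiplied by any power of $x_1+\cdots+x_n$. Finally, for each fixed order $m\ge2$, with the dimension part of the input, no algorithm recognizes the class arising in the gradient case. Hence no effective condition of the exceptional regularity type can describe it.
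\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity problem, exceptionally regular tensor, $Q$-tensor, topological degree, $h$-cobordism, undecidability\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications:} 90C33, 15A69, 58E05, 57R80, 03D35.
\end{abstract}

\section{Introduction}

Let $\mathbb{T}_{m,n}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n\ge2$. Matrices are the case $m=2$. We write
$$
F(x):=\A x^{m-1},\qquad F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m:=x^TF(x).
$$
For a continuous map $f:\R^n_+\to\R^n$, the complementarity problem CP$(f)$ asks for an $x$ with
$$
x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.
$$
The choice $f=F+q$ gives the tensor complementarity problem TCP$(q,\A)$. If $f=\nabla g$, the solutions are the Karush--Kuhn--Tucker points of $g$ on $\R^n_+$.

A central aim of the subject is to find conditions on $\A$ that guarantee a solution. Song and Qi \cite{sq} obtained existence for $R$-tensors, and Che, Qi and Wei \cite{cqw} treated positive definite and strictly copositive tensors. Building on exceptional families of elements \cite{ibk,zi}, Wang, Huang and Bai \cite{whb} introduced exceptionally regular tensors ($ER$-tensors). They proved that for such a tensor every TCP$(q,\A)$ has a nonempty compact solution set. Their condition was extended to pairs of tensors in \cite{llh}. Gowda \cite{gow}, following \cite{glqx}, reached the same conclusion for $R_0$-tensors of nonzero degree, and allowed arbitrary polynomial terms of lower order.

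These arguments see the problem only at infinity. They remain valid when $q$ is replaced by any continuous term of size $o(\|x\|^{m-1})$. We call this stronger conclusion stable solvability, and we ask for the exact class of tensors that have it. There are two natural versions. We call $\A$ a {\it $Q_\infty$-tensor} if all such terms are allowed. We call a symmetric $\A$ a {\it $Q_\nabla$-tensor} if all such terms that are gradients are allowed. The second version is the one relevant to optimization. It is also where exceptional regularity is most restrictive, since a symmetric $ER$-tensor is strictly copositive. Our results are as follows.

\begin{itemize}
\item[(1)] The $Q_\infty$-tensors are exactly the $R_0$-tensors of nonzero degree (Theorem \ref{thm-degree}). This class is decidable.
\item[(2)] For $n\ge6$, a symmetric tensor is a $Q_\nabla$-tensor if and only if it is an $R_0$-tensor and at least one of the sets
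$$
N=\Big\{x>0:\ \sum_i x_i=1,\ \A x^m<0\Big\},\qquad U=\Big\{x>0:\ \tfrac1m\A x^m+\sum_i\tfrac1{x_i}\ge T\Big\}
$$
is not contractible, where $T$ is large (Theorem \ref{thm-main}). Symmetric $ER$-tensors are the $R_0$-tensors with $N=\emptyset$. For matrices the set $U$ can be omitted, but for tensors it cannot. The criterion is sufficient for all $n$, and it is not necessary for $n=5$.
\item[(3)] Both classes are already determined by polynomial problems, if the leading term may be multiplied by any power of $x_1+\cdots+x_n$ (Theorem \ref{thm-poly}).
\item[(4)] For every fixed $m\ge2$, it is undecidable whether a symmetric integer $R_0$-tensor of order $m$ and arbitrary dimension is a $Q_\nabla$-tensor (Theorem \ref{thm-undec}).
\end{itemize}
The $ER$, $R$, $P$ and $R_0$ conditions each say that an explicit semialgebraic system has no solution, so they are decidable. By (4), no condition of that kind gives the full existence theorem in the gradient case, even for matrices.

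The sufficiency in (1) is essentially Gowda's theorem, and the necessity rests on Hopf's extension theorem. The sufficiency in (2) follows the pattern of Morse theory at infinity \cite{az,bl}; see \cite{jjt} for the Morse theory of constrained programs. Cobordism methods have been used for isolated critical points by King \cite{king} and for the removal of critical points of gradient flows by Reineck \cite{rei}. The matrices in (4) are of Motzkin--Straus type \cite{ms}, and the passage from topological undecidability to noncomputable degree bounds is in the spirit of Nabutovsky \cite{nab}. To our knowledge, the exact criterion in (2), its failure in dimension five, and (3) and (4) are new. We do not characterize solvability for constant terms $q$ alone, a problem surveyed for matrices in \cite{gk}.

Section 2 collects the tools. Section 3 moves the problem into the open orthant and proves (1). Section 4 proves (2), Section 5 proves (3) and (4), and Section 6 concludes.

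Throughout, $e$ is the all-ones vector, $r=r(x):=e^Tx$, and $\|\cdot\|$ is the maximum norm. We write $\Omega:=\{x\in\R^n:x>0\}$, $\Delta:=\{x\ge0:r=1\}$ and $\Delta^\circ:=\Delta\cap\Omega$. For symmetric $\A$ we put $p(x):=\A x^m/m$, so that $\nabla p=F$. The symbol $\simeq$ denotes homotopy equivalence. The empty set is not contractible.

\section{Preliminaries}

We first recall the classes of tensors that are used below.

\begin{Definition}{\rm\cite{sq,whb,gow}}
A tensor $\A\in\mathbb{T}_{m,n}$ is
\begin{itemize}
\item[(i)] a {\bf $Q$-tensor} if TCP$(q,\A)$ is solvable for every $q\in\R^n$;
\item[(ii)] an {\bf $R_0$-tensor} if $0$ is the only solution of CP$(F)$;
\item[(iii)] an {\bf $ER$-tensor} if, for each $t\ge0$, $0$ is the only solution of CP$(x\mapsto F(x)+tx)$.
\end{itemize}
The {\bf degree} $\deg\A$ of an $R_0$-tensor is the local degree of $x\mapsto\min\{x,F(x)\}$ at $0$.
\end{Definition}

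The next lemma is the quantitative form of the $R_0$ property.

\begin{Lemma}\label{lem-margin}
Let $\A$ be an $R_0$-tensor. There is an $\eta\in(0,1)$ such that every $x\in\R^n_+\setminus\{0\}$ has an index $i$ with
\begin{equation}\label{margin}
F_i(x)<-\eta r^{m-1},\qquad\mbox{or}\qquad x_i>\eta r\ \mbox{ and }\ F_i(x)>\eta r^{m-1}.
\end{equation}
Consequently, $x$ does not solve CP$(f)$ if $f(x)=F(x)+h-v$, where $\|h\|\le\frac\eta2r^{m-1}$, $v\ge0$, and $v_i\le\frac\eta2r^{m-1}$ whenever $x_i>\eta r$.
\end{Lemma}

\pf If no $\eta$ works, homogeneity gives points $u^k\in\Delta$ with $F_i(u^k)\ge-1/k$ and $\min\{u^k_i,F_i(u^k)\}\le1/k$ for all $i$. A limit point is a nonzero solution of CP$(F)$, a contradiction. For the last claim, the first case of (\ref{margin}) gives $f_i(x)<0$, and the second gives $x_i>0$ and $f_i(x)>0$. \ep

Besides standard degree theory and Morse theory \cite{hir,mil}, we use the following results. The first is the relative $h$-cobordism theorem \cite{sma,mil}, combined with the uniqueness of collars.

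\begin{Theorem}\label{thm-hcob}
Let $W$ be a compact smooth manifold with corners, of dimension at least $6$, with
$$
\partial W=B_-\cup(\partial B_-\times[-T,T])\cup B_+ .
$$
Let $\Phi:W\to[-T,T]$ be smooth, with $\Phi^{-1}(\pm T)=B_\pm$ and no critical point on $\partial W$. Suppose that $\Phi$ is the projection onto $[-T,T]$ on a product neighborhood of the side $\partial B_-\times[-T,T]$. If $W$, $B_-$ and $B_+$ are contractible, then some smooth function on $W$ has no critical points and equals $\Phi$ near $\partial W$.
\end{Theorem}

\begin{Theorem}\label{thm-cork}{\rm\cite{don,cfhs,mat,kir}}
The standard smooth sphere $S^4$ is the union of two compact contractible smooth domains $Z,Z'$ that meet exactly in their common boundary, such that no diffeomorphism $Z\to Z'$ is the identity on that boundary.
\end{Theorem}

Indeed, Donaldson found $h$-cobordant simply connected closed $4$-manifolds that are not diffeomorphic. By the cork theorem, in the form given in \cite{kir}, the $h$-cobordism is a product outside a $5$-ball whose two ends are contractible. These ends are $Z$ and $Z'$.

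\begin{Theorem}\label{thm-nov}{\rm(Novikov; see \cite{vkf} and the appendix of \cite{tan})}
No algorithm decides whether a finite simplicial complex is contractible.
\end{Theorem}

We also use three facts from real algebraic geometry \cite{bcr,dur}. First-order sentences over $\R$ are decidable (Tarski). A smooth semialgebraic function has finitely many critical values. If $\sigma\ge0$ is a polynomial on a compact semialgebraic set, then $\{\sigma=0\}$ is a deformation retract of $\{\sigma\le c\}$ for all small $c>0$.

\section{Stably solvable tensors}

In this section we define the two classes and express both of them through a barrier function.

\begin{Definition}
A continuous map $f:\R^n_+\to\R^n$ is {\bf admissible} for $\A$ if $\|f(x)-F(x)\|=o(r^{m-1})$ as $r\to\infty$.
\begin{itemize}
\item[(i)] $\A$ is a {\bf $Q_\infty$-tensor} if CP$(f)$ has a nonempty compact solution set for every admissible $f$.
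\item[(ii)] A symmetric $\A$ is a {\bf $Q_\nabla$-tensor} if this holds for every admissible $f=\nabla g$ with $g\in C^1(\R^n)$.
\end{itemize}
\end{Definition}

Both classes consist of $Q$-tensors, because $q=\nabla(q^Tx)$. Taking $f=F$ shows that both consist of $R_0$-tensors. Conversely, for an $R_0$-tensor all the solution sets above are compact by Lemma \ref{lem-margin}. So only existence is at issue.

\begin{Lemma}\label{lem-cut}
Let $\A$ be an $R_0$-tensor, and suppose that CP$(f)$ has no solution for some admissible $f$. Then $f$ can be chosen equal to $F$ for large $r$. If $\A$ is symmetric and the given map is a gradient, we can take $f=\nabla(p+\psi)$, with $\psi$ smooth and zero for large $r$.
\end{Lemma}

\pf Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Replace $f-F$ by $\chi(r/R)(f-F)$. In the gradient case, replace $g-p$ by $\chi(r/R)(g-p)$ instead; note that $g-p=o(r^m)$ on $\R^n_+$. For large $R$, the new perturbation of $F$ has norm at most $\frac\eta4r^{m-1}$ when $r\ge R$. So no solution is created, by Lemma \ref{lem-margin}.

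In the gradient case, now mollify the perturbation. On $\{x\ge0:r\le R\}$ the function $\|\min\{x,f(x)\}\|$ has a positive minimum, and for $r\ge R$ Lemma \ref{lem-margin} still applies. Hence a sufficiently close approximation creates no solution. \ep

On $\Omega$ define
$$
b(x):=\sum_{i=1}^n\frac1{x_i},\qquad \widehat F:=F+\nabla b,\qquad\mbox{and, for symmetric $\A$,}\quad \Phi:=p+b .
$$
Thus $\widehat F_i=F_i-x_i^{-2}$, and $\widehat F=\nabla\Phi$ in the symmetric case.

\begin{Proposition}\label{prop-barrier}
Let $\A$ be an $R_0$-tensor.
\begin{itemize}
\item[(i)] $\A$ is not a $Q_\infty$-tensor if and only if $\widehat F+h$ has no zero in $\Omega$ for some continuous $h$ with compact support in $\Omega$.
\item[(ii)] If $\A$ is symmetric, it is not a $Q_\nabla$-tensor if and only if $\Phi+\psi$ has no critical point in $\Omega$ for some $\psi\in C_c^\infty(\Omega)$.
\item[(iii)] The zero set of $\widehat F$ is compact, and the degree of $\widehat F$ on any box in $\Omega$ that contains this set in its interior is $\deg\A$.
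\end{itemize}
\end{Proposition}

\pf We prove (i) and (ii) together. In case (ii), $h$ stands for $\nabla\psi$.

Suppose that $f=F+h$ is as in Lemma \ref{lem-cut}. We claim that $f+\varepsilon\nabla b$ has no zero in $\Omega$ for small $\varepsilon>0$. By Lemma \ref{lem-margin} with $v_i=\varepsilon x_i^{-2}$, these zeros lie in a bounded set independent of $\varepsilon\le1$. They satisfy $f_i>0$ and $x_i^2f_i=\varepsilon$. A limit point as $\varepsilon\to0$ would therefore solve CP$(f)$, which proves the claim.

Substitute $x=\lambda y$ with $\lambda^{m+1}=\varepsilon$, and divide by $\lambda^{m-1}$. This reduces us to $\varepsilon=1$. It remains to move the support away from $\partial\Omega$. Replace $h$ by $\chi(b/M)h$, or $\psi$ by $\chi(b/M)\psi$. The field changes only on a bounded set on which $b\ge M$, and there it has the form
$$
O(1)+\big(1+O(1/M)\big)\nabla b,\qquad \|\nabla b\|\ge(M/n)^2 .
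$$
So it has no zero when $M$ is large.

Conversely, let $h$ have compact support in $\Omega$. Choose $R$ such that $h=0$ for $r\ge R$ and $(\eta R)^{-2}\le\frac\eta2R^{m-1}$. Choose $\delta\in(0,\eta R)$ such that $\delta^{-2}>\|F+h\|$ on $\{x\ge0:r\le R\}$. Let $\beta$ be a smooth function on $\R$ with $\beta(s)=1/s$ for $s\ge\delta$ and $\beta'(s)\le-\delta^{-2}$ for $s\le\delta$. Put
$$
f:=F+h+\nabla\sum_i\beta(x_i).
$$
The added terms are bounded on $\R^n_+$, so $f$ is admissible, and it is a gradient in case (ii). By Lemma \ref{lem-margin}, CP$(f)$ has no solution with $r\ge R$. If $r\le R$ and $x_i\le\delta$, then $f_i(x)<0$. Hence every solution has all $x_i>\delta$ and is a zero of $\widehat F+h$. This proves (i) and (ii).

For (iii), take $h=0$ in the last construction. A zero of $\widehat F$ has $r<R$ by Lemma \ref{lem-margin}, and then $x_i^{-2}=F_i<\delta^{-2}$. So the solutions of CP$(f)$ are exactly the zeros of $\widehat F$, and near them $\min\{x,f\}=\widehat F$. The zeros of the homotopy $\min\{x,F+t(f-F)\}$, $0\le t\le1$, satisfy $r<R$. Homotopy invariance and excision give (iii). \ep

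\begin{Theorem}\label{thm-degree}
A tensor $\A\in\mathbb{T}_{m,n}$ is a $Q_\infty$-tensor if and only if it is an $R_0$-tensor and $\deg\A\ne0$. In particular, every $ER$-tensor is a $Q_\infty$-tensor.
\end{Theorem}

\pf Let $\A$ be an $R_0$-tensor. Suppose that $\deg\A\neq0$ and that $h$ has compact support in $\Omega$. Then $\widehat F+h$ has degree $\deg\A$ on a large box, so it has a zero.

If $\deg\A=0$, take a box as in Proposition \ref{prop-barrier}(iii). By Hopf's theorem, the restriction of $\widehat F$ to its boundary extends to a map without zeros on the box. The difference between this map and $\wid\widehat F$, extended by zero, is an $h$ as in Proposition \ref{prop-barrier}(i).

For an $ER$-tensor, the homotopy $\min\{x,(1-s)F(x)+sx\}$ vanishes only at $0$, so $\deg\A=1$. \ep

For rational tensors this criterion is decidable. The $R_0$ property is a first-order sentence, and the degree is the signed number of preimages of a rational regular value, which quantifier elimination computes.

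\section{Symmetric tensors and gradient perturbations}

In this section $\A$ is a symmetric $R_0$-tensor unless stated otherwise. We give $\Omega$ the complete Riemannian metric $\sum_i dx_i^2/x_i^2$. In this metric, $|\mathrm{grad}\,\Phi|$ is the Euclidean norm of the vector with entries $x_iF_i(x)-1/x_i$.

\begin{Lemma}\label{lem-ps}
The set $\Sigma:=\{x\in\Omega:|\mathrm{grad}\,\Phi(x)|\le1\}$ is compact.
\end{Lemma}

\pf In the first case of (\ref{margin}),
$$
x_iF_i-1/x_i\le-(\eta r^{m-1}x_i+1/x_i)\le-2\sqrt{\eta r^{m-1}} .
$$
In the second case, $x_iF_i-1/x_i\ge\eta^2r^m-1/(\eta r)$. So $r$ is bounded on $\Sigma$. Then each $1/x_i\le1+|x_iF_i|$ is bounded as well. \ep

Fix $T>0$ with $|\Phi|<T$ on $\Sigma$, and set
$$
L:=\{\Phi\le-T\},\quad U:=\{\Phi\ge T\},\quad Y:=\{|\Phi|\le T\},\quad \Lambda_\pm:=\{\Phi=\pm T\}.
$$
Outside $\Sigma$, the field $X:=\mathrm{grad}\,\Phi/|\mathrm{grad}\,\Phi|^2$ has length less than $1$, and it increases $\Phi$ at unit rate. Its flow identifies $L$ and $U$ with the products of $\Lambda_-$ and $\Lambda_+$ with a half-line. Hence their homotopy types do not depend on $T$, and $Y$ is a deformation retract of $\Omega$.

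For $u\in\Delta^\circ$ we have
\begin{equation}\label{ray}
\Phi(ru)=r^mp(u)+b(u)/r .
\end{equation}
This is positive if $p(u)\ge0$, and it decreases strictly from $+\infty$ to $-\infty$ if $p(u)<0$. Therefore $ru\mapsto u$ is a diffeomorphism from $\Lambda_-$ onto
$$
N:=\{u\in\Delta^\circ:\A u^m<0\},
$$
and $L\simeq N$.

\begin{Lemma}\label{lem-block}
There is a compact contractible $n$-dimensional manifold with corners $W\subset Y$, containing $\Sigma$ in its interior, such that $(W,\Phi)$ has the boundary structure required in Theorem \ref{thm-hcob}, with $B_-\simeq N$ and $B_+\simeq U$.
\end{Lemma}

\pf The closed $2T$-neighborhood $\Sigma'$ of $\Sigma$ is compact. A trajectory of $X$ that starts in $\Lambda_-\setminus\Sigma'$ avoids $\Sigma$ and reaches $\Lambda_+$ after time $2T$, having traveled a distance of at most $2T$.

The function $\rho:=r+b$ is proper and semialgebraic on $\Omega$. Choose $a$ larger than all values of $\rho$ on $\Sigma'$ and all critical values of $\rho|_{\Lambda_-}$. Then $B_-:=\Lambda_-\cap\{\rho\le a\}$ is a compact manifold with boundary, and
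$$
E_-:=\Lambda_-\cap\{\rho\ge a\}\cong\partial B_-\times[a,\infty).
$$
The flow of $X$ maps the product of $\Lambda_-\setminus\Sigma'$ and $[-T,T]$ diffeomorphically onto an open subset of $Y$, on which $\Phi$ is the projection. The image $E$ of $E_-\times[-T,T]$ is closed, because the displacement is bounded.

Let $W$ be the closure of $Y\setminus E$, and put $B_+:=W\cap\Lambda_+$. A point of $Y$ at distance more than $2T$ from $\Sigma\cup B_-$ flows backward into $E_-$, so it lies in $E$. Hence $W$ is compact, and it has the stated boundary structure. Finally, $Y$, $\Lambda_-$ and $\Lambda_+$ are obtained from $W$, $B_-$ and $B_+$ by attaching half-infinite collars. So $W\simeq Y$ and $B_\pm\simeq\Lambda_\pm$. \ep

We can now prove the main criterion.

\begin{Theorem}\label{thm-main}
Let $\A\in\mathbb{T}_{m,n}$ be symmetric.
\begin{itemize}
\item[(i)] If $\A$ is an $R_0$-tensor and at least one of $N$ and $U$ is not contractible, then $\A$ is a $Q_\nabla$-tensor.
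\item[(ii)] If $n\ge6$, the converse holds.
\end{itemize}
\end{Theorem}

\pf (i) Suppose that $\A$ is not a $Q_\nabla$-tensor, and take $\psi$ from Proposition \ref{prop-barrier}(ii). By Lemma \ref{lem-ps}, $|\mathrm{grad}(\Phi+\psi)|$ is bounded away from zero on $\Omega$. The normalized gradient flow is therefore complete, and it exhibits $\Phi+\psi:\Omega\to\R$ as a product. Thus every sublevel set and every superlevel set of $\Phi+\psi$ is a deformation retract of $\Omega$.

Enlarge $T$ so that it exceeds $|\Phi|$ and $|\Phi+\psi|$ on the support of $\psi$. Then $L$ and $U$ are such sets. Hence $N$ and $U$ are both contractible, a contradiction.

(ii) A $Q_\nabla$-tensor is an $R_0$-tensor. Suppose that $N$ and $U$ are both contractible. By Lemma \ref{lem-block} and Theorem \ref{thm-hcob}, there is a smooth $\psi$, supported in the interior of $W$, such that $\Phi+\psi$ has no critical point in $W$. There is none outside $W$, since $\Sigma\subset W$. By Proposition \ref{prop-barrier}(ii), $\A$ is not a $Q_\nabla$-tensor. \ep

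The next result locates exceptional regularity and the degree within this criterion.

\begin{Proposition}\label{prop-compare}
For a symmetric $R_0$-tensor $\A$, the following hold.
\begin{itemize}
\item[(i)] $\A$ is an $ER$-tensor if and only if it is strictly copositive, if and only if $N=\emptyset$.
\item[(ii)] $\deg\A=1-\chi(N)$, where $\chi(N)$ is the alternating sum of the Betti numbers of $N$.
\item[(iii)] If $N$ is contractible, then $U$ is acyclic.
\item[(iv)] If the Hessian of $\Phi$ has at least three positive eigenvalues at each critical point, then $U$ is simply connected.
\end{itemize}
\end{Proposition}

\pf (i) A nonzero solution of CP$(F+tx)$ with $t\ge0$ has $\A x^m=-t\,x^Tx\le0$. Conversely, if the minimum of $\A x^m$ over $\{x\ge0:x^Tx=1\}$ is $-t\le0$, a minimizer is such a solution. This proves the first equivalence. If $N=\emptyset$, then $p\ge0$ on $\R^n_+$, so every zero of $p$ there solves CP$(F)$. The $R_0$ property then gives strict copositivity. The remaining implication is clear.

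For the other claims, make $\Phi$ a Morse function by a $C^2$-small perturbation supported in the interior of $W$. Then, up to homotopy, $W$ arises from $B_-$ by attaching one $j$-cell for each critical point of index $j$. It arises from $B_+$ by attaching the corresponding $(n-j)$-cells.

(ii) By Proposition \ref{prop-barrier}(iii), $\deg\A$ is the sum of $(-1)^j$ over the critical points. This sum equals $\chi(W)-\chi(B_-)$.

(iii) Poincar\'e--Lefschetz duality gives $H_j(W,B_+)\cong H^{n-j}(W,B_-)=0$ for all $j$.

(iv) For a small perturbation, all indices are at most $n-3$. So the contractible space $W$ arises from $B_+$ by attaching cells of dimension at least $3$. \ep

For matrices the criterion takes a simpler form.

\begin{Theorem}\label{thm-matrix}
A symmetric matrix $A\in\R^{n\times n}$ with $n\ge6$ is a $Q_\nabla$-matrix if and only if it is an $R_0$-matrix and $\{u\in\Delta^\circ:u^TAu<0\}$ is not contractible.
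\end{Theorem}

\pf Let $A$ be an $R_0$-matrix with $N$ contractible. Then $U$ is acyclic. By Whitehead's theorem and Theorem \ref{thm-main}, it suffices to show that $U$ is simply connected. The Hessian of $\Phi$ is $A+2\,\mathrm{diag}(x_i^{-3})$. So Proposition \ref{prop-compare}(iv) applies if $A$ has at least three positive eigenvalues.

Suppose that $A$ has at most two. Write $x=x'+x''$, where $x'$ lies in the span of the eigenvectors with positive eigenvalues and $x''$ is orthogonal to that span. Then $x^TAx=\alpha(x')^2-\gamma(x'')^2$, where $\alpha$ is a norm and $\gamma$ is a seminorm. Put $P:=\{x\in\Omega:x^TAx>0\}$. The map $x\mapsto x'/\alpha(x')$ sends $P$ onto an open subset of a sphere of dimension at most one, and its fibers are convex. A partition of unity gives a section, and fiberwise linear contraction shows that this map is a homotopy equivalence. Thus each component of $P$ has a cyclic fundamental group.

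By (\ref{ray}), along each ray $\Phi$ either decreases, or first decreases and then increases. So the set $\{\Phi>T\}\simeq U$ is the union of the open sets
$$
U_1:=\{x:\Phi(sx)>T\mbox{ for all }0<s\le1\},\qquad U_2:=\{x:\Phi(sx)>T\mbox{ for all }s\ge1\}.
$$
The set $U_1$ meets every ray in a nonempty interval, so it is contractible. The set $U_2$ meets exactly the rays in $P$, again in intervals, so $U_2\simeq P$. By van Kampen's theorem, $\pi_1(U)$ is the free product of a free group and of quotients of the fundamental groups of the components of $U_2$. It is therefore a free product of cyclic groups. Its abelianization is zero, so it is trivial. \ep

We next show that, for tensors, neither the set $U$ nor the restriction on $n$ can be dropped. Identify $\Delta^\circ$ smoothly with $S^{n-1}$ minus a point.

\begin{Proposition}\label{prop-real}
Let $Z\subset\Delta^\circ$ be a nonempty compact smooth domain, and let $Z'$ be the closure of $S^{n-1}\setminus Z$. For some $m$ there is a symmetric $R_0$-tensor $\A\in\mathbb{T}_{m,n}$ with $N\simeq Z$ and $U\simeq Z'$, and with the following property. If $\A$ is not a $Q_\nabla$-tensor, then some diffeomorphism $Z\to Z'$ is the identity on $\partial Z$.
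\end{Proposition}

\pf Take a smooth function on $\Delta$ that is negative in the interior of $Z$, is positive on $\Delta\setminus Z$, and has $0$ as a regular value. Approximate it in $C^1$ by a polynomial, and homogenize using $e^Tu=1$. This gives a form $p$ of some degree $m\ge2$. After an isotopy we may assume that $Z=\{u\in\Delta:p(u)\le0\}$. A solution $u\in\Delta$ of CP$(\nabla p)$ would have $p(u)=0$, hence $u>0$ and $\nabla p(u)=0$. This is impossible, so the tensor is $R_0$. Also, $\Lambda_-\cong N$ is the interior of $Z$.

We now identify $\Lambda_+$ for large $T$. If $p(u)>0$, the function (\ref{ray}) has a nondegenerate minimum in $r$, of value $c_m(pb^m)^{1/(m+1)}$ with a constant $c_m>0$. Put
$$
D:=\{u\in\Delta^\circ:p(u)b(u)^m\le(T/c_m)^{m+1}\}.
$$
The derivative of $b$ in the direction $u-e/n$ is $\frac1n\sum_iu_i^{-2}-b\ge b^2/n^2-b$. Since $p>0$ on $\partial\Delta$, the function $pb^m$ has positive derivative in this direction near $\partial\Delta$, and it tends to infinity there. Thus $D$ is a smooth star-shaped ball containing $Z$ in its interior.

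The hypersurface $\Lambda_+$ has an inner sheet over $D$ and an outer sheet over $D\setminus Z$, joined by a fold over $\partial D$. So it is the double of $D$ with one copy of $Z$ removed. By the disc theorem, the inclusion $D\subset S^{n-1}$ extends to a diffeomorphism from the double of $D$ onto $S^{n-1}$. Hence $\Lambda_+\cong S^{n-1}\setminus Z$, by a diffeomorphism that equals $ru\mapsto u$ for large $r$. In particular, $U\simeq Z'$.

Finally, suppose that $\Phi+\psi$ has no critical point, where $\psi\in C_c^\infty(\Omega)$. Take $T$ as large as in the proof of Theorem \ref{thm-main}(i). By (\ref{ray}), each set $Y\cap\{r\le R\}$ is compact, and $u$ tends to $\partial Z$ when $ru\in Y$ and $r\to\infty$. Near $\partial Z$ use coordinates $u=(y,s)$, with $y\in\partial Z$ and $s=p(u)$. For large $r$,
$$
\partial\Phi/\partial s=r^m+r^{-1}\partial b/\partial s>0 .
$$
By a partition of unity, there is a vector field on $Y$ that increases $\Phi+\psi$ at unit rate and is a multiple of $\partial/\partial s$ for $r\ge R-1$, where $R$ is large. In that region its flow preserves $r$ and $y$. So it gives a diffeomorphism
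$$
\Lambda_-\cap\{r\le R\}\longrightarrow\Lambda_+\cap\{r\le R\}
$$
that preserves $y$ on the boundary. These two manifolds are $Z$ and $Z'$ with collars removed, and their boundaries are graphs of functions $s=s_\pm(y)$. Stretching in the $s$-direction gives the required diffeomorphism. \ep

\begin{Example}
For each $n\ge6$, there is a $Q_\nabla$-tensor of dimension $n$ for which $N$ is contractible.
\end{Example}

We use Newman's construction \cite{new}. Embed in $S^{n-1}$ a finite acyclic $2$-complex with nontrivial fundamental group, and let $Z'$ be a smooth regular neighborhood of it. The complementary domain $Z$ is acyclic by Alexander duality and simply connected by general position. So $Z$ is contractible, while $Z'$ is not. Now apply Proposition \ref{prop-real} and Theorem \ref{thm-main}(i). \ep

\begin{Example}\label{ex-five}
There is a $Q_\nabla$-tensor of dimension $5$ for which $N$ and $U$ are both contractible. Thus Theorem \ref{thm-main}(ii) is false for $n=5$.
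\end{Example}

Apply Proposition \ref{prop-real} to the decomposition in Theorem \ref{thm-cork}, with the removed point in the interior of $Z'$. The resulting tensor has degree zero by Proposition \ref{prop-compare}(ii). The solvability of its complementarity problems is forced by the smooth topology of $4$-manifolds. \ep

\section{Polynomial problems and undecidability}

We first show that nonpolynomial perturbations are not essential to either class. Part (i) below, together with Theorem \ref{thm-degree}, is a converse to Gowda's existence theorem \cite[Theorem 3.2]{gow}, valid once the order is allowed to grow.

\begin{Theorem}\label{thm-poly}
Let $\A\in\mathbb{T}_{m,n}$.
\begin{itemize}
\item[(i)] $\A$ is a $Q_\infty$-tensor if and only if, for every $k\ge0$ and every polynomial map $f$ with leading part $(e^Tx)^kF(x)$, the solution set of CP$(f)$ is nonempty and compact.
\item[(ii)] A symmetric $\A$ is a $Q_\nabla$-tensor if and only if, for every $k\ge0$ and every polynomial $g$ with leading form $(e^Tx)^kp(x)$, the solution set of CP$(\nabla g)$ is nonempty and compact.
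\end{itemize}
\end{Theorem}

\pf Each of the conditions implies that $\A$ is an $R_0$-tensor, so we assume this. Let $w=w(r)$ be a smooth function with $w>0$ and $w'\ge0$ for $r>0$. We claim that $x\ne0$ solves neither CP$(wF+h)$ nor, in the symmetric case, CP$(\nabla(wp)+h)$ if
\begin{equation}\label{weight}
\|h(x)\|\le\tfrac\eta4\,w(r)\,r^{m-1}.
\end{equation}
For the first problem this is Lemma \ref{lem-margin}. At a solution of the second, complementarity gives $(mw+rw')p=-x^Th$, and hence $|w'p|\le\|h\|$. Since
$$
\nabla(wp)+h=wF+(w'p\,e+h),
$$
Lemma \ref{lem-margin} applies after division by $w$. This proves the claim. Taking $w=r^k$ and $h=0$, we see that the tensors defining $r^kF$ and $\nabla(r^kp)$ are $R_0$-tensors. So all the solution sets in the theorem are compact.

We now prove (ii). Suppose that a polynomial with leading form $r^kp$ gives an unsolvable problem. By Lemma \ref{lem-cut}, so does $r^kp+\psi$ for some smooth $\psi$ that vanishes for $r\ge R$. Choose $w$ equal to $r^k$ for $r\le R+1$ and equal to a constant $c$ for large $r$. By the claim, CP$(\nabla(wp+\psi))$ has no solution. The map $\nabla(wp+\psi)/c$ is admissible for $\A$, so $\A$ is not a $Q_\nabla$-tensor.

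Conversely, suppose that CP$(\nabla(p+\psi))$ has no solution, where $\psi$ is smooth and vanishes for $r\ge R$. Approximate $\psi$ in $C^1$ on $\{x\ge0:r\le3R\}$ by a polynomial $\psi_1$. If the approximation is close enough, CP$(\nabla(p+\psi_1))$ has no solution with $r\le R$, and $\|\nabla\psi_1\|\le\frac\eta4r^{m-1}$ for $R\le r\le3R$. Put
$$
w_k:=1+\Big(\frac r{2R}\Big)^k,\qquad g_k:=w_kp+\psi_1 .
$$
On $\{x\ge0:r\le R\}$, the functions $g_k$ converge in $C^1$ to $p+\psi_1$. So for large $k$ there is no solution in this set. For $R\le r\le3R$, condition (\ref{weight}) holds with $h=\nabla\psi_1$, because $w_k\ge1$. For $r\ge3R$ it holds once $k$ is large, because $\psi_1$ is a fixed polynomial and $r/(2R)\ge3/2$. Hence CP$(\nabla g_k)$ has no solution for large $k$, and $(2R)^kg_k$ has leading form $r^kp$.

The proof of (i) is the same, with $wF+h$ in place of $\nabla(wp+\psi)$, and with uniform approximation of $h$ by a polynomial map. \ep

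We next realize every finite homotopy type by a matrix. Let $\Gamma$ be a graph with $\nu\ge2$ vertices. Let $K_\Gamma\subset\Delta\subset\R^\nu$ be its clique complex, that is, the set of points whose support is a clique. Define a symmetric matrix $M_\Gamma$ by
$$
(M_\Gamma)_{ij}:=\begin{cases}-1,&\mbox{if $i=j$, or $i$ and $j$ are adjacent},\\ \nu,&\mbox{otherwise}.\end{cases}
$$

\begin{Lemma}\label{lem-graph}
$M_\Gamma$ is an $R_0$-matrix, and its set $N$ is homotopy equivalent to $K_\Gamma$.
\end{Lemma}

\pf Let $C$ be the adjacency matrix of the complement of $\Gamma$, and put $\sigma(u):=u^TCu$. Then $M_\Gamma=(\nu+1)C-ee^T$, and $K_\Gamma$ is the zero set of $\sigma$ in $\Delta$.

Suppose that $u\in\Delta$ and $(Cu)_i=\lambda>0$ for all $i$ in the support of $u$. Choose $i$ with $u_i\ge1/\nu$. Since $(Cu)_i>0$, some $j$ in the support has $C_{ij}=1$. Therefore
\begin{equation}\label{gap}
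\sigma(u)=\lambda=(Cu)_j\ge u_i\ge1/\nu .
\end{equation}
A solution $u\in\Delta$ of CP$(M_\Gamma x)$ would be such a point with $\lambda=1/(\nu+1)$. So $M_\Gamma$ is an $R_0$-matrix.

The flow $\dot u_i=-u_i((Cu)_i-\sigma(u))$ preserves $\Delta$, and along it
$$
\dot\sigma=-2\sum_iu_i\big((Cu)_i-\sigma(u)\big)^2 .
$$
By (\ref{gap}), this is negative when $0<\sigma<1/\nu$. Hence the set $\widetilde N:=\{u\in\Delta:\sigma<1/(\nu+1)\}$ deformation retracts onto $\{\sigma\le c\}$ for each small $c>0$, and so onto $K_\Gamma$. Finally, $\widetilde N$ is a topological manifold with boundary whose interior is $N$. Thus $N\simeq\widetilde N$. \ep

\begin{Example}
The matrix
$$
\begin{pmatrix}-1&-1&5&-1&5\\-1&-1&-1&5&5\\5&-1&-1&-1&5\\-1&5&-1&-1&5\\5&5&5&5&-1\end{pmatrix}
$$
is a $Q_\nabla$-matrix, and hence a $Q$-matrix, but it is not a $Q_\infty$-matrix.
\end{Example}

This is $M_\Gamma$ for the disjoint union of a $4$-cycle and a vertex. The set $N$ is disconnected, so Theorem \ref{thm-main}(i) applies. On the other hand, $\chi(N)=1$, so the degree is zero and Theorem \ref{thm-degree} applies. \ep

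\begin{Theorem}\label{thm-undec}
Fix $m\ge2$. No algorithm decides, given $n$ and a symmetric $R_0$-tensor $\A\in\mathbb{T}_{m,n}$ with integer entries, whether $\A$ is a $Q_\nabla$-tensor.
\end{Theorem}

\pf Let $K$ be a nonempty finite simplicial complex. Attach a pendant edge and take the barycentric subdivision. The result is the clique complex of a graph $\Gamma$ with $\nu\ge3$ vertices, and $K_\Gamma\simeq K$. Put $n:=\nu+3$. Define a symmetric integer tensor $\A$ in the variables $(x,y)\in\R^\nu\times\R^3$ by
\begin{equation}\label{hard}
\frac1{m!}\,\A(x,y)^m=(e^Tx)^{m-2}\,x^TM_\Gamma x+y_1^m+y_2^m+y_3^m .
\end{equation}

The homogeneous complementarity problem splits into a problem in $x$ and a problem in $y$. The first has only the zero solution, by Lemma \ref{lem-graph} and the claim at (\ref{weight}). The second clearly has only the zero solution. So $\A$ is an $R_0$-tensor.

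Let $p_0(x)$ be the first term on the right of (\ref{hard}). The substitution $y=(-p_0(x))^{1/m}z$ identifies the part of the open orthant where (\ref{hard}) is negative with
$$
\{x>0:x^TM_\Gamma x<0\}\times\{z>0:z_1^m+z_2^m+z_3^m<1\}.
$$
The second factor is convex, so $N\simeq K$ by Lemma \ref{lem-graph}.

The Hessian of $\Phi$ is positive definite on the three $y$-directions. By Proposition \ref{prop-compare}(iii) and (iv), $U$ is contractible whenever $N$ is. Since $n\ge6$, Theorem \ref{thm-main} shows that $\A$ is a $Q_\nabla$-tensor if and only if $K$ is not contractible. The result follows from Theorem \ref{thm-nov}. \ep

For each fixed $k$, the condition in Theorem \ref{thm-poly}(ii) is a first-order sentence over $\R$, and so it is decidable. This has a consequence stated entirely in terms of polynomials.

\begin{Corollary}\label{cor-growth}
For every computable function $\kappa:\mathbb{N}\to\mathbb{N}$, there are an $n$ and a symmetric integer $R_0$-matrix $A\in\R^{n\times n}$ with the following properties.
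\begin{itemize}
\item[(i)] For every $k\le\kappa(n)$, each polynomial with leading form $(e^Tx)^kx^TAx$ has a Karush--Kuhn--Tucker point on $\R^n_+$.
\item[(ii)] For some larger $k$, a polynomial with this leading form has none.
\end{itemize}
\end{Corollary}

\pf Otherwise, by Theorem \ref{thm-poly}(ii), testing $k=0,\ldots,\kappa(n)$ with Tarski's algorithm would decide whether a symmetric integer $R_0$-matrix is a $Q_\nabla$-matrix. This contradicts Theorem \ref{thm-undec}. \ep

\section{Conclusions}

We have studied how far the existence theorem for $ER$-tensors extends when solvability must survive all terms of lower growth. For continuous terms, the exact condition is the $R_0$ property together with nonzero degree. For symmetric tensors and gradient terms in dimension at least six, it is the $R_0$ property together with the noncontractibility of $N$ or $U$. Exceptional regularity detects only the case in which $N$ is empty, and the degree records only its Euler characteristic. The full condition is undecidable in every fixed order when the dimension is unbounded.

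Several questions remain. We have not addressed the necessity of the criterion for $n\le4$, and Example \ref{ex-five} gives no bound on the order of the tensor. It would also be of interest to estimate, for an $R_0$-tensor of degree zero, the least $k$ for which Theorem \ref{thm-poly}(i) yields an unsolvable polynomial problem.

\end{document}
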